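\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\II}{\mathbb I}
\newcommand{\MM}{\mathbb M}
\newcommand{\mm}{\mathfrak m}
\newcommand{\nn}{\mathfrak n}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\eK}{\mathrm K}
\newcommand{\eE}{\mathrm E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\title{\textbf{Optimal Conditioning and Resolution of the Inverse Two-Sided Laplace Transform at Finite Temperature}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a spectrum from imaginary-time quantum Monte Carlo data means inverting a two-sided Laplace transform. We determine what the best discretization and the best reconstruction method can achieve. We consider spectra supported in $[-\mu,\mu]$ at inverse temperature $\beta$, with $\beta\mu\ge1$, and use $L^2$ norms with the thermal weight on the spectrum.

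For all $n$ and $\beta\mu$, the $n$th singular value equals $\exp(-\Psi(n+\frac12))$ up to absolute constants, where $\Psi$ is explicit in terms of complete elliptic integrals. When $n$ and $\beta\mu$ grow proportionally, the quotient tends to $\sqrt{2\pi}$. For the fermionic kernel, this proves a scaling law observed numerically by Chikano, Otsuki and Shinaoka and identifies its scaling function. For continuous or sufficiently finely sampled data, $\Psi$ also gives a lower bound for the condition number of every frequency grid. Explicit symmetric grids attain this bound up to a constant, with and without detailed balance.

Finally, we find up to absolute constants the least worst-case error, at noise level $\varepsilon$, of a spectrum of norm at most one smeared with a Lorentzian of width $\eta$, at frequencies between $\eta$ and $\mu$. At zero frequency, for $\eta\le\pi/(2\beta)$ and $2\le\log(1/\varepsilon)\le\beta\mu$, this error is of order $\eta^{-1/2}(\log(1/\varepsilon))^{-\beta\eta/\pi}$, even for nonnegative spectra obeying detailed balance.
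\end{abstract}

\section{Introduction}

Quantum Monte Carlo (QMC) simulations at inverse temperature $\beta$ provide noisy values of
\begin{equation}\label{eq:laplace}
F(s)=\int_{-\mu}^{\mu}\exp(-st)f(t)\,dt,\qquad s\in[0,\beta],
\end{equation}
whereas experiments probe the spectral function $f$. Passing from $F$ to $f$ is the \emph{analytic continuation} (AC) problem.

Hofmann, Chuna, Dornheim and Hecht~\cite{HCDH} recently bounded the condition number of \eqref{eq:laplace} on equidistant grids. Their bounds grow super-exponentially with the number of frequencies. Their upper bounds improve below about $\beta\mu/(2e)$ frequencies, and improve further under the detailed-balance relation $f(-t)=e^{-\beta t}f(t)$. This leaves open how much of the ill-conditioning is due to the grid. How many parameters can the best discretization recover, where should its nodes lie, and which spectral features do the data resolve?

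We answer these questions in the $L^2$ setting, up to constants that depend on no parameter. Theorem~\ref{thm:sv} gives the least noise amplification in each dimension. Theorem~\ref{thm:grid} gives the least condition number of a grid of even size, or of any size under detailed balance, together with a grid attaining it. Theorem~\ref{thm:res} gives the least error of the smeared spectrum at a given frequency. All three answers come from one explicit potential.

Section~\ref{sec:pot} constructs this potential. Sections~\ref{sec:sv}, \ref{sec:grid} and~\ref{sec:res} state the three theorems and their consequences, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Mathematical presentation of the problem}

Following~\cite{HCDH}, we use the weight $w(t)=1+e^{-\beta t}$ and take $g=wf$ as the unknown. Then $F=\cK g$, where
\begin{equation}
\cK:L^2(-\mu,\mu)\to L^2(0,\beta),\qquad \cK g(s)=\int_{-\mu}^{\mu}\frac{e^{-st}}{1+e^{-\beta t}}\,g(t)\,dt .
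\end{equation}
Detailed balance holds exactly when $g$ is even. Let $\sigma_0\ge\sigma_1\ge\cdots$ be the singular values of $\cK$. Throughout,
\[
\Lambda=\beta\mu\ge1,\qquad b=\Lambda/(2\pi).
\]
The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ refer to absolute constants unless stated otherwise.

Let $\eK$ and $\eE$ be the complete elliptic integrals, as functions of the modulus. For $a>0$ put $\varphi=\arctan(a/b)$ and
\begin{align}
N(a)&=\frac{2\Lambda}{\pi^2}\Big[\sin\varphi\;\eK(\cos\varphi)+\frac{\varphi}{\cos\varphi}\,\eE(\cos\varphi)\Big],\label{eq:N}\\
\Phi(a)&=\frac{\Lambda}{\pi}\Big[\sin\varphi\;\eK(\sin\varphi)+\frac{\varphi}{\cos\varphi}\big(\eK(\sin\varphi)-\eE(\sin\varphi)\big)\Big].\label{eq:Phi}
\end{align}
Both functions increase from $0$ to $\infty$. With $\Psi=\Phi\circ N^{-1}$, our first result is
\[
\sigma_n\asymp\exp\big(-\Psi(n+\tfrac12)\big)\qquad\text{for all } n\ge0,\ \Lambda\ge1 .
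\]

\subsection{Physical origin of the formula}

The Fourier coefficients of $F$ are the values of a Green's function at the Matsubara frequencies. We regard the spectral interval and the set of Matsubara frequencies as the two plates of a capacitor. The second plate is discrete, and each of its points can hold at most one unit of charge. As the capacitor is charged, the lowest Matsubara frequencies therefore fill up completely. In \eqref{eq:N} and \eqref{eq:Phi}, $a$ is the filling level, $N$ is the charge and $\Phi$ is the voltage. The charge density on the spectral interval gives both the density of an optimal grid and the local resolving power of the data.

\subsection{Related work}

The singular functions of $\cK$ form the fermionic intermediate representation of Shinaoka et al.~\cite{SOOY}. Chikano, Otsuki and Shinaoka~\cite[Appendix~D]{COS} observed numerically that $\sigma_{n+1}/\sigma_n$ appears to depend only on $n/\Lambda$. The discrete Lehmann representation of Kaye, Chen and Parcollet~\cite{KCP} uses $O(\log\Lambda\,\log(1/\varepsilon))$ numerically selected frequencies at accuracy $\varepsilon$. Misawa~\cite{Misawa} derived the leading term $(2/\pi^2)\arcosh(\varepsilon^{-2})\log\Lambda$ of the numerical rank for fixed $\varepsilon$ and $\Lambda\to\infty$. Ohzeki~\cite{Ohzeki} diagonalized the kernel in a different metric by spheroidal functions. We are not aware of an earlier determination of $\sigma_n$ that is uniform in $n$ and $\Lambda$.

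For data on a continuous curve, the error of analytic continuation typically follows a power law in $\varepsilon$~\cite{Trefethen,GH}. Certified bounds for a given QMC data set can be computed by convex optimization~\cite{MT,Abbott}. The insensitivity of imaginary-time data to low frequencies was pointed out in~\cite{AMR}, and Corollary~\ref{cor:zero} quantifies it in our setting.

Several of our tools are known. Bounding singular values of Cauchy matrices by rational functions is the method of Beckermann and Townsend~\cite{BT}. Constrained equilibrium problems for discrete sets go back to Rakhmanov~\cite{Rakhmanov}, and Beckermann and Gryson~\cite{BG} used them for $n$th-root asymptotics of discrete Zolotarev problems. Formula \eqref{eq:super} is of Buyarov--Rakhmanov type~\cite{BR}. Discretizing a potential at centers of mass follows Totik~\cite{Totik}, with an analogue for entire functions in~\cite{LS}. The exchange of particles and holes is familiar from discrete orthogonal polynomials~\cite{BKMM}. Our contribution is the explicit solution of the thermal problem, the uniform two-sided estimates, and the exact prefactor.

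Table~\ref{tab} collects the recurring symbols.

\begin{table}[h]
\centering\small
\caption{Recurring symbols.}\label{tab}
\begin{tabular}{|c|l|c|l|}
\hline
$z=x+iy$ & frequency in units of $2\pi/\beta$ & $\II$, $\MM$ & $[-b,b]$ and $\mathbb Z+\frac12$\\
$a$ & filling level & $r$, $k$ & $\sqrt{a^2+b^2}$ and $b/r=\cos\varphi$\\
$\rho$, $\rho^*$ & densities on $\II$ and $i\mathbb R$ & $U$, $V$ & their potentials\\
$v=\re H$ & the difference $U-V$ & $\Pi$, $Q$, $M$ & canonical products\\
$\cC$ & Cauchy transform & $P$, $P_\mm$ & Cauchy operators\\
\hline
\end{tabular}
\end{table}

\section{The two-sided Laplace transform and its equilibrium potential}\label{sec:pot}

We first rewrite $\cK$ as a Cauchy operator. We then solve the capacitor problem and replace its charges by point charges.

\subsection{Reducing the transform to a Cauchy operator}

For $g\in L^2(\II)$ let $\cC g(z)=\int_\II g(t)(t-z)^{-1}dt$. For a nonzero finite positive measure $\mm$ on $\II$ define
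\[
P_\mm:L^2(\mm)\to\ell^2(\MM),\qquad P_\mm g(\nu)=\int\frac{g(x)\,d\mm(x)}{x-i\nu}.
\]
We write $P$ when $\mm$ is Lebesgue measure, so that $Pg(\nu)=\cC g(i\nu)$.

\begin{proposition}\label{prop:cauchy}
The operator $\sqrt{2\pi}\,\cK$ is unitarily equivalent to $P$, and $\|P\|\lesssim1$. For every $\mm$, the kernel $1/|x-i\nu|$ has norm at most $2\|P_\mm\|$ from $L^2(\mm)$ to $\ell^2(\MM)$, and $\mm(\II)\lesssim b\|P_\mm\|^2$.
\end{proposition}

\begin{proof}
The functions $\beta^{-1/2}e^{-2\pi i\nu s/\beta}$, $\nu\in\MM$, are an orthonormal basis of $L^2(0,\beta)$, and
\begin{equation}\label{eq:fourier}
\int_0^\beta e^{2\pi i\nu s/\beta}\,\frac{e^{-st}}{w(t)}\,ds=\frac1{t-2\pi i\nu/\beta}.
\end{equation}
Substituting $t=2\pi x/\beta$ gives the equivalence, and Hilbert's inequality gives $\|P\|\lesssim1$. The kernels $|x|/(x^2+\nu^2)$ and $|\nu|/(x^2+\nu^2)$ are the real and imaginary parts of $1/(x-i\nu)$, multiplied by the signs of $x$ and $\nu$ respectively. Each has norm at most $\|P_\mm\|$, and their sum dominates $1/|x-i\nu|$. Testing on $g=1$ gives $\mm(\II)\sum_\nu(b^2+\nu^2)^{-1}\le4\|P_\mm\|^2$, where the sum is $\asymp1/b$.
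\end{proof}

\subsection{The equilibrium potential}

Let $\mathcal Q$ be the open first quadrant. With principal branches, define on $\mathcal Q$
\[
D_a(z)=\sqrt{a^2+z^2}\sqrt{b^2-z^2},\qquad T(z)=\frac ba\,\frac{\sqrt{a^2+z^2}}{\sqrt{b^2-z^2}} .
\]
The function $T$ maps $\mathcal Q$ onto itself. Put
\begin{equation}\label{eq:rho}
\rho_a(z)=\frac1\pi\log\frac{T(z)+1}{T(z)-1}+\frac2\pi\,\varphi\tan\varphi\;T(z),\qquad
H(z)=-i\pi\int_0^z\rho_a(\zeta)\,d\zeta,\qquad v_a=\re H .
\end{equation}
On the axes we take boundary values from $\mathcal Q$. We extend $v_a$ to $\mathbb C$ evenly in $x$ and in $y$, and drop the index $a$ when it is fixed. Let $\rho^*(y)=-\im\rho(iy)$ and
\[
U(z)=\int_0^b\log\Big|1-\frac{z^2}{t^2}\Big|\,\rho(t)\,dt,\qquad
V(z)=\int_0^\infty\log\Big|1+\frac{z^2}{t^2}\Big|\,\rho^*(t)\,dt .
\]

\begin{proposition}\label{prop:pot}
The following statements hold for all $a>0$.
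\begin{enumerate}
\item[(a)] We have $\re H=0$ on $(0,b)$, $\im H=-\pi N/2$ on $(b,\infty)$, $\im(H+\pi z)=0$ on $i(0,a)$, and $\re H=\Phi$ on $i(a,\infty)$. Moreover $0<v<\Phi$ in $\mathcal Q$, and $v=U-V$ on $\mathbb C$. Both $\int_0^b\rho$ and $\int_0^\infty\rho^*$ equal $N/2$.
\item[(b)] We have $\rho^*=1$ on $(0,a]$. For $0<x<b$ and $y>a$,
\[
\rho(x)\asymp\frac{b\arsinh(a/x)+a^2/(a+x)}{\sqrt{b^2-x^2}},\qquad
\rho^*(y)\asymp\frac{a(a+b)}{y(y+b)},\qquad 1-\rho^*(y)\asymp\sqrt{1-a/y}.
\]
\item[(c)] The difference $\Phi-v(iy)$ is positive for $|y|<a$ and $\gtrsim a$ for $|y|\le a/2$. If $a\ge2$, it is $\lesssim1$ for $|y|\ge a-1$.
\item[(d)] We have $N'\ge2$, $\Phi'\ge\pi$, $\Phi(3)\lesssim1$ and $0\le\partial_av_a\le\Phi'(a)$. Furthermore, for $|\delta|\le2$ with $N(a)+\delta\ge0$,
\begin{equation}\label{eq:step}
\Psi'(N(a))=\frac{\pi\,\eK(\sin\varphi)}{2\,\eK(\cos\varphi)},\qquad
\Psi(N(a)+\delta)=\Phi(a)+\delta\log\frac1k+O(1).
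\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Since $H'=v_x-iv_y$, we have $v_x=\pi\im\rho$ and $v_y=\pi\re\rho$. On $(0,b)$ we have $T>1$, so $\rho>0$. On $i(0,a)$ we have $0<T<1$, so $\im\rho=-1$. On the other two parts of the boundary, $T=i\tau$ with $\tau>0$, and
\[
\rho=-\frac{2i}\pi\big(\arctan(1/\tau)-\tau\varphi\tan\varphi\big)
\]
is imaginary. At infinity $\tau=b/a$ and this expression vanishes, so $\rho=O(|z|^{-2})$. The singularities of $\rho$ at $0$ and $b$ are integrable. Hence $v$ is bounded and continuous.

The logarithmic term in \eqref{eq:rho} has derivative $-2ab/(\pi zD_a)$. Integration by parts gives
\[
\int_0^b\rho=\frac2\pi\Big[\frac{ab}r\eK(k)+\varphi r\eE(k)\Big]=\frac N2,\qquad
v(ia)=2\Big[\frac{ab}r\eK(a/r)+\varphi r\big(\eK(a/r)-\eE(a/r)\big)\Big]=\Phi .
\]
This proves the boundary relations in (a). The jumps of the normal derivative show that $\Delta v$ has density $2\pi\rho(|x|)$ on $\II$ and $-2\pi\rho^*(|y|)$ on $i\mathbb R$, and vanishes elsewhere. Thus $v-U+V$ is harmonic on $\mathbb C$. It is bounded above by a multiple of $\log(2+|z|)$ and vanishes at $0$, so it is zero. Since $v$ is bounded on the real axis, the two masses agree.

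Differentiating \eqref{eq:rho} in $a$, and using $\rho_a\to0$ as $a\to0$, we obtain
\begin{equation}\label{eq:super}
\rho_a(z)=\frac2\pi\int_0^a\frac{\chi(\alpha)\,d\alpha}{D_\alpha(z)},\qquad \chi(\alpha)=b+\alpha\arctan\frac\alpha b .
\end{equation}
Here $\chi(a)/r=\cos\varphi+\varphi\sin\varphi\in[1,\pi/2]$. On the imaginary axis \eqref{eq:super} reads
\[
\rho^*(y)=\frac2\pi\int_0^{\min(a,y)}\frac{\chi(\alpha)\,d\alpha}{\sqrt{(y^2-\alpha^2)(y^2+b^2)}},\qquad
\re\rho(iy)=\frac2\pi\int_{\min(a,y)}^{a}\frac{\chi(\alpha)\,d\alpha}{\sqrt{(\alpha^2-y^2)(y^2+b^2)}} .
\]
The first expression equals $1$ when $a\ge y$. For $y>a$, therefore, $1-\rho^*(y)$ is the same integral taken over $(a,y)$. Inserting $\chi(\alpha)\asymp\alpha+b$ gives (b). For $y<a$, the second expression is at least $(2/\pi)\arcosh(a/y)$, and it is $\lesssim1$ for $y\ge a/2$. This gives (c) and $0\le v(iy)\le\Phi$. The maximum principle in the right half-plane slit along $[0,b]$ completes (a).

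By \eqref{eq:super},
\begin{equation}\label{eq:deriv}
N'(a)=\frac{4\chi(a)}{\pi r}\eK(k),\qquad \Phi'(a)=\frac{2\chi(a)}r\eK(a/r),\qquad
\partial_av_a(z)=2\chi(a)\im\int_0^z\frac{d\zeta}{D_a(\zeta)} .
\end{equation}
The last integral maps $\mathcal Q$ conformally onto a rectangle of width $\eK(k)/r$ and height $\eK(a/r)/r$. This yields everything in (d) except the second formula in \eqref{eq:step}. For that formula, use the classical inequality $\log(1/k)\le\frac\pi2\eK(\sqrt{1-k^2})/\eK(k)\le\log(4/k)$. A change of $N$ by at most $2$ changes $a$ by at most $1$, and hence changes $k$ by a bounded factor, because $b\ge1/(2\pi)$.
\end{proof}

\subsection{Discretizing the potential}

Suppose that $a\ge2$ and $N(a)=2m$ with $m\in\mathbb N$. Define $0=\xi_0<\dots<\xi_m=b$ and nodes $x_1,\dots,x_m$ by
\begin{equation}\label{eq:nodes}
\int_{\xi_{l-1}}^{\xi_l}\rho(x)\,dx=1,\qquad \log x_l=\int_{\xi_{l-1}}^{\xi_l}\rho(x)\log x\,dx ,
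\end{equation}
and put
\[
\Pi(z)=\prod_{l=1}^m\Big(1-\frac{z^2}{x_l^2}\Big),\qquad W(z)=\exp\int_0^b\log\frac{z^2-t^2}{t^2}\,\rho(t)\,dt .
\]
Because $m$ is an integer, $W$ is single-valued on $\mathbb C\setminus\II$. It is even, real on $(b,\infty)$, and satisfies $|W|=e^U$.

\begin{proposition}\label{prop:prod}
Under these assumptions, $\xi_l\lesssim x_l$ for all $l$. There are an even real polynomial $Q$ of degree $2m$ and an even real entire function $M$ with the following properties.
\begin{enumerate}
\item[(a)] On $\mathbb C$ we have $|\Pi|\lesssim e^U$, $|Q|\lesssim e^V$ and $|M|\lesssim e^{\pi|x|-V}$.
\item[(b)] On $i\mathbb R$ we have $|\Pi|\gtrsim e^U$. Moreover $Q(i\nu)=0$ for $\nu\in\MM$ with $|\nu|<\lfloor a\rfloor$.
\item[(c)] We have $|Q|\gtrsim e^V$ and $|M|\gtrsim e^{\pi|x|-V}$ if $|y|\le|x|$. The same holds if $|z|\le a/6$ and $\dist(z,i\MM)\ge\frac14$.
\item[(d)] For every $z$ with $x\ne0$, the bounds in (c) hold with the additional factor $\min(1,|x|)\,(1+d(z)|z|/|x|)^{-4}$ on the right. Here $0\le d\le1$, and $d(b\zeta)\to0$ for fixed $\zeta\neq0$ when $b\to\infty$ and $a/b$ converges in $(0,\infty)$.
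\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:aux}.
\end{proof}

We shall use the two multipliers
\[
X(z)=\frac{W(z)M(z)}{\cosh\pi z},\qquad Y(z)=\frac{Q(z)}{W(z)} .
\]
Propositions~\ref{prop:pot} and~\ref{prop:prod} give, for all $\nu\in\MM$,
\begin{equation}\label{eq:XY}
|X|\lesssim e^{v}\ \text{ if }\dist(z,i\MM)\ge\tfrac14,\qquad |\operatorname{Res}_{i\nu}X|\lesssim e^{\Phi},\qquad
|Y|\lesssim e^{-v},\qquad |Y(i\nu)|\lesssim e^{-\Phi}.
\end{equation}
At the points described in Proposition~\ref{prop:prod}(c), we also have $|X|\gtrsim e^v$ and $|Y|\gtrsim e^{-v}$.

\section{Conditioning of the best finite-dimensional AC problem}\label{sec:sv}

A least-squares reconstruction in a space $\mathcal V\subset L^2(-\mu,\mu)$ amplifies data errors by the factor $\sup_{g\in\mathcal V\setminus\{0\}}\|g\|/\|\cK g\|$. By the min--max principle, the least value of this factor over all spaces of dimension $n+1$ is $1/\sigma_n$.

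\subsection{Singular values in all parameter regimes}

\begin{theorem}\label{thm:sv}
\begin{enumerate}
\item[(i)] For all $\Lambda\ge1$ and $n\ge0$,
\[
c\,e^{-\Psi(n+1/2)}\le\sigma_n\le C\,e^{-\Psi(n+1/2)} .
\]
\item[(ii)] If $n\to\infty$ and $n/\Lambda$ stays in a compact subset of $(0,\infty)$, then, uniformly,
\[
\sigma_n=\big(\sqrt{2\pi}+o(1)\big)\,e^{-\Psi(n+1/2)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:bounds} for (i) and Appendix~\ref{app:strong} for (ii).
\end{proof}

\subsection{The scaling law and the number of recoverable parameters}

\begin{corollary}\label{cor:rank}
\begin{enumerate}
\item[(i)] Let $n\to\infty$ and $n/\Lambda\to\lambda\in(0,\infty)$. If $\varphi$ is the angle for which $N/\Lambda=\lambda$ in \eqref{eq:N}, then
\[
\frac{\sigma_{n+1}}{\sigma_n}\longrightarrow\exp\Big(-\frac{\pi\,\eK(\sin\varphi)}{2\,\eK(\cos\varphi)}\Big).
\]
\item[(ii)] For $\Lambda\ge1$ and $L=\log(1/\varepsilon)\ge1$,
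\[
\#\{n:\sigma_n\ge\varepsilon\}=\Psi^{-1}(L)\big(1+O(1/L)\big)+O(1).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:sv}(ii) and \eqref{eq:step}. By \eqref{eq:step}, $\Psi^{-1}$ is concave, and it vanishes at $0$. Changing its argument $L$ by $O(1)$ therefore changes its value by $O(\Psi^{-1}(L)/L)$. Now apply Theorem~\ref{thm:sv}(i).
\end{proof}

Part (i) is the collapse observed in~\cite{COS}. Expanding \eqref{eq:N} and \eqref{eq:Phi} at $\varphi=0$ and $\varphi=\pi/2$ gives the two extreme regimes:
\begin{align}
\Psi^{-1}(L)&=\frac4{\pi^2}\,L\log\frac{2e\Lambda}L\;\big(1+O(L^2/\Lambda^2)\big),&&L\le\Lambda,\label{eq:low}\\
\Psi(N)&=N\log\frac{8N}{e\Lambda}+O(\Lambda),&&N\ge\Lambda .\label{eq:high}
\end{align}
By \eqref{eq:high}, no choice of basis avoids the super-exponential growth found in~\cite{HCDH}. By \eqref{eq:low}, the number of parameters recoverable at fixed precision grows only logarithmically in $\beta\mu$. At the boundary $N=\Lambda/(2e)$ of the low-dimensional regime of~\cite{HCDH}, the formulas already give $\Psi\approx0.12\,\Lambda$.

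Sum rules have a limited effect. If $p\le n$ linear functionals of $g$ are known exactly, they all vanish on a subspace of $\mathcal V$ of dimension at least $n+1-p$. The amplification is then still at least $1/\sigma_{n-p}$.

\section{Conditioning of the discrete AC problem on arbitrary grids}\label{sec:grid}

In computations the spectrum is usually a combination of Dirac measures. These are not in $L^2$, so grids need a separate statement.

\subsection{Discretizing with and without detailed balance}

For distinct nodes $t_j\in[-\mu,\mu]$ and weights $h_j>0$, let $\boldsymbol R$ be the operator from Euclidean space to $L^2(0,\beta)$ with columns $R_j$ below. For distinct nodes $t_j\in[0,\mu]$, let $\boldsymbol R^{\rm db}$ have columns $R_j^{\rm db}$:
\[
R_j(s)=\frac{\sqrt{h_j}}{w(t_j)}\,e^{-st_j},\qquad
R^{\rm db}_j(s)=\frac{\sqrt{h_j}}{w(t_j)}\big(e^{-st_j}+e^{-(\beta-s)t_j}\big).
\]
The weights are arbitrary, so every positive column scaling is included. We write $\kappa$ for the ratio of the largest to the smallest singular value.

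For $2m\ge N(2)$, define the \emph{equilibrium grid} from \eqref{eq:nodes} by
\[
t_l=\frac{2\pi}\beta\,x_l,\qquad h_l=\xi_l-\xi_{l-1},\qquad l=1,\dots,m .
\]
For smaller $m$, keep any $m$ nodes of the smallest grid so defined, with their weights.

\subsection{Condition number bounds for all grids}

\begin{theorem}\label{thm:grid}
Let $\Lambda\ge1$.
\begin{enumerate}
\item[(i)] For any $n$ nodes and weights, $\kappa(\boldsymbol R)\gtrsim e^{\Psi(n-1/2)}$. For any $m$ nodes and weights, $\kappa(\boldsymbol R^{\rm db})\gtrsim e^{\Psi(2m-3/2)}$.
\item[(ii)] The $2m$ nodes $\pm t_l$ of the equilibrium grid, with weights $h_l$, give $\kappa(\boldsymbol R)\asymp e^{\Psi(2m-1/2)}$. The $m$ nodes $t_l$ give $\kappa(\boldsymbol R^{\rm db})\asymp e^{\Psi(2m-3/2)}$.
\item[(iii)] Both statements remain true for the matrices sampled at $s_i=i\beta/n_s$, $0\le i\le n_s$, provided $n_s\ge Cn(n+\Lambda)$, where $n$ is the number of columns.
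\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

As in~\cite{HCDH}, compare $2m$ unconstrained nodes with $m$ nodes under detailed balance. By \eqref{eq:step}, the two optimal condition numbers differ by a factor $O(1+m/\Lambda)$. For $m\lesssim\beta\mu$, detailed balance thus improves the best condition number only by a bounded factor. Any larger gain on a given grid can also be had by moving the nodes and rescaling the columns.

\section{Resolution of the AC problem}\label{sec:res}

We now allow every reconstruction method, linear or not, and ask how accurately it can recover the spectrum near one frequency.

\subsection{Defining the optimal error}

The spectrum smeared with a Lorentzian of width $\eta$ is
\[
g_\eta(\omega)=\frac1\pi\int_{-\mu}^\mu\frac{\eta\,g(t)\,dt}{(t-\omega)^2+\eta^2}.
\]
Let $\mathcal G$ be any subset of the real unit ball of $L^2(-\mu,\mu)$ that contains all its nonnegative even elements. Thus positivity and detailed balance may be imposed or not. The least worst-case error is
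\[
\mathcal E(\omega,\eta,\varepsilon)=\inf_{\mathcal A}\ \sup\big\{|\mathcal A(F)-g_\eta(\omega)|:\ g\in\mathcal G,\ \|F-\cK g\|_{L^2(0,\beta)}\le\varepsilon\big\},
\]
where $\mathcal A$ ranges over all maps from $L^2(0,\beta)$ to $\mathbb R$. The map $\mathcal A=0$ gives the trivial bound $\mathcal E\lesssim\eta^{-1/2}$.

\subsection{Two-sided bounds for the optimal error}

\begin{theorem}\label{thm:res}
Let $\Lambda\ge1$ and $0<\varepsilon<1$, and define $a$ by $\Phi(a)=\log(1/\varepsilon)$. Suppose that $0<\eta\le\omega\le\mu$, or that $\omega=0$ and $0<\eta\le\pi/(2\beta)$. Then
\[
\mathcal E(\omega,\eta,\varepsilon)\asymp\eta^{-1/2}\exp\Big(-v_a\Big(\frac{\beta(\omega+i\eta)}{2\pi}\Big)\Big).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:res}.
\end{proof}

Since $v(x+iy)=\pi\int_0^y\re\rho(x+iu)\,du$, the density of the optimal grid also governs the resolution. As $\mu\to\infty$ with $L=\log(1/\varepsilon)$ fixed, we have $a\to L/\pi$ and $\rho(z)\to(2/\pi)\arsinh(a/z)$. In this limit, and to first order in $\eta$, the exponent in Theorem~\ref{thm:res} is $-\eta/\eta_*(\omega)$, with
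\[
\eta_*(\omega)=\frac{\pi}{\beta\,\arsinh\big(2L/(\beta\omega)\big)} .
\]
At high frequencies this resolution scale is about $\pi\omega/(2L)$. At low frequencies it improves only with $\log L$.

\begin{corollary}\label{cor:zero}
If $0<\eta\le\pi/(2\beta)$ and $2\le\log(1/\varepsilon)\le\beta\mu$, then
\[
\mathcal E(0,\eta,\varepsilon)\asymp\eta^{-1/2}\big(\log(1/\varepsilon)\big)^{-\beta\eta/\pi}.
\]
\end{corollary}

\begin{proof}
Here $a\le L/\pi\le2b$, so $a\asymp L$ by \eqref{eq:deriv}. If $a<1$, both sides are $\asymp\eta^{-1/2}$. Otherwise, for $0<u\le\frac14$,
\[
1-T(iu)^2=\frac{u^2r^2}{a^2(b^2+u^2)}\asymp\frac{u^2}{a^2},
\]
so $\pi\re\rho(iu)=2\log(a/u)+O(1)$. Integrating up to $y=\beta\eta/(2\pi)$ gives $v(iy)=2y\log L+O(1)$.
\end{proof}

For example, at $\eta=\pi/(2\beta)$ the error is of order $\sqrt{\beta/\log(1/\varepsilon)}$ throughout this range.

\section{Conclusion}\label{sec:concl}

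The explicit potential \eqref{eq:rho} determines the singular values of the thermal Laplace transform, the best conditioning of a frequency grid, and the attainable accuracy of the smeared spectrum. Given $\beta\mu$ and a noise level $\varepsilon$, one solves $\Phi(a)=\log(1/\varepsilon)$. About $N(a)$ parameters are then recoverable, and $\rho_a$ says where to place them.

The results concern $L^2$ norms and worst-case errors, and we have not computed the absolute constants. They do not exclude better accuracy for special spectra, such as a few isolated lines. Correlated noise, the bosonic weight, and the least number of time slices needed in Theorem~\ref{thm:grid}(iii) remain to be studied.

\appendix

\section{Proof: Bounds for singular values and grids}\label{app:bounds}

We prove Theorem~\ref{thm:sv}(i) and Theorem~\ref{thm:grid}. Singular values of $P_\mm$ are denoted by $s_0\ge s_1\ge\cdots$.

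\paragraph{Step 1: an upper bound for every measure.} We claim that
\begin{equation}\label{eq:upper}
s_n(P_\mm)\lesssim\|P_\mm\|\,e^{-\Psi(n+1/2)} .
\end{equation}
Write $n=2m+j$ with $j\in\{0,1\}$. If $2m<N(2)$, then $\Psi(n+\frac12)\le\Phi(3)\lesssim1$ and the claim is trivial. Otherwise let $N(a)=2m$. If $a\le b$, then $k\asymp1$, and by \eqref{eq:step} it suffices to treat $j=0$.

Put $S(z)=z^j\Pi(z)/Q(z)$. The kernel
\[
\frac{1-S(x)/S(z)}{x-z}=\frac{z^j\Pi(z)Q(x)-x^j\Pi(x)Q(z)}{x-z}\cdot\frac1{Q(x)\,z^j\Pi(z)},\qquad z=i\nu,
\]
has rank at most $n$, since the first factor is a polynomial of degree less than $n$ in $x$. By Propositions~\ref{prop:pot}(c) and~\ref{prop:prod}, it differs from $1/(x-i\nu)$ by at most
\[
Ce^{-\Phi}\Big(\frac b{|\nu|}\Big)^j\frac{\mathbf 1_{|\nu|>\lfloor a\rfloor}}{|x-i\nu|}.
\]
If $a\le b$ and $j=0$, this kernel has norm $\lesssim e^{-\Phi}\|P_\mm\|$ by Proposition~\ref{prop:cauchy}. If $a>b$, its Hilbert--Schmidt norm is
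\[
\lesssim e^{-\Phi}b^ja^{-j-1/2}\mm(\II)^{1/2}\lesssim e^{-\Phi}k^{j+1/2}\|P_\mm\| .
\]
In both cases \eqref{eq:upper} follows from \eqref{eq:step}.

\paragraph{Step 2: a sampling inequality.} Let $a\ge2$, $N(a)=2m$, $j\in\{0,1\}$ and $\|P_\mm\|\lesssim1$. We claim that every polynomial $p$ of degree less than $2m$ that is divisible by $z^j$ satisfies
\begin{equation}\label{eq:sampling}
\|pe^{-U}\|_{L^2(\mm)}\lesssim e^{\Psi(2m-j-1/2)}\Big(\sum_{\nu\in\MM}|p(i\nu)|^2e^{-2U(i\nu)}\Big)^{1/2}.
\end{equation}
Again, for $a\le b$ it suffices to treat $j=0$.

On circles about $0$ of integer radius we have $|M/\cosh\pi z|\lesssim e^{-V}\le e^{\Phi-U}$, and $e^U$ grows like $|z|^{2m}$. Hence $z^{-j}pM/\cosh\pi z$ tends to zero on these circles and equals the sum of its principal parts. On $\II$ we have $|M/\cosh\pi x|\gtrsim e^{-V}=e^{-U}$. Therefore
\[
|p(x)|e^{-U(x)}\lesssim e^{\Phi}\sum_\nu\Big|\frac x\nu\Big|^j\frac{e^{v(i\nu)-\Phi}}{|x-i\nu|}\;|p(i\nu)|e^{-U(i\nu)},\qquad x\in\II .
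\]
For $j=0$, the kernel in this sum has norm $\lesssim1$, because $v\le\Phi$. For $a>b$, Propositions~\ref{prop:cauchy} and~\ref{prop:pot}(c) bound its squared Hilbert--Schmidt norm by
\[
Cb^{2j+1}\big(e^{-ca}+a^{-2j-1}\big)\lesssim k^{2j+1}.
\]
Now \eqref{eq:step} gives \eqref{eq:sampling}.

\paragraph{Step 3: Theorem~\ref{thm:sv}(i).} The upper bound is \eqref{eq:upper}. For the lower bound write $n=2m-1-j$ with $j\in\{0,1\}$, and suppose first that $2m\ge N(2)$. For $p$ as in Step~2, the function $p/W$ is bounded and analytic off $\II$ and vanishes at infinity. By Lemma~\ref{lem:cauchy} it equals $\cC g$, where $|g|\le|p|e^{-U}/\pi$. These functions $g$ form a space of dimension $n+1$, and $|Pg(\nu)|=|p(i\nu)|e^{-U(i\nu)}$. So \eqref{eq:sampling} and the min--max principle give $s_n(P)\gtrsim e^{-\Psi(n+1/2)}$.

If $2m<N(2)$, let $m_0$ be the least integer with $2m_0\ge N(2)$. Then $s_n(P)\ge s_{2m_0-1}(P)\gtrsim e^{-\Phi(3)}\gtrsim1$.

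\paragraph{Step 4: Theorem~\ref{thm:grid}(i).} By \eqref{eq:fourier}, $\boldsymbol R$ is unitarily equivalent to a multiple of $P_\mm$, where $\mm$ has mass $h_j$ at $\beta t_j/(2\pi)$. So the first bound is \eqref{eq:upper}.

In the same way, $\boldsymbol R^{\rm db}$ corresponds to the restriction of $P_\mm$ to even functions, with $\mm$ symmetrized. For ordered nodes, the Gram matrix of the functions $e^{-st_j}$ is strictly totally positive by the Cauchy--Binet formula, and positive diagonal scalings preserve this property. By the Gantmacher--Krein theorem~\cite{Pinkus}, such a matrix has simple eigenvalues, and in decreasing order its eigenvectors have $0,1,2,\dots$ sign changes. For a symmetric grid they are therefore alternately even and odd. Hence $\kappa(\boldsymbol R^{\rm db})=s_0(P_\mm)/s_{2m-2}(P_\mm)$, and \eqref{eq:upper} applies.

\paragraph{Step 5: Theorem~\ref{thm:grid}(ii).} Let $2m\ge N(2)$ and $\mm=\sum_lh_l(\delta_{x_l}+\delta_{-x_l})$. Since $\xi_l\lesssim x_l$, we have $1/|x_l-i\nu|\lesssim1/|x-i\nu|$ for $x\in(\xi_{l-1},\xi_l)$. Comparison with step functions gives $\|P_\mm\|\lesssim\|P\|\lesssim1$.

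The function $\log|1-x_l^2/t^2|$ is concave in $\log t$ on either side of $x_l$. Jensen's inequality on each cell other than the $l$th gives
\[
\log|\Pi'(x_l)|\ge\log\frac2{x_l}+U(x_l)-\int_{\xi_{l-1}}^{\xi_l}\log\Big|1-\frac{x_l^2}{t^2}\Big|\,\rho(t)\,dt .
\]
On the $l$th cell $|t^2-x_l^2|\lesssim h_lx_l$. By \eqref{eq:nodes}, the last integral is thus at most $\log(Ch_l/x_l)$. Hence $|\Pi'(x_l)|\gtrsim e^{U(x_l)}/h_l$.

For $g\in L^2(\mm)$ write $\int g(x)(x-z)^{-1}d\mm(x)=p(z)/\Pi(z)$, where $\deg p<2m$. Comparing residues shows that $|g|\lesssim|p|e^{-U}$ at the nodes. Since $|\Pi|\lesssim e^U$, we also have $|p(i\nu)|e^{-U(i\nu)}\lesssim|P_\mm g(\nu)|$. So \eqref{eq:sampling} with $j=0$ gives $\|g\|\lesssim e^{\Psi(2m-1/2)}\|P_\mm g\|$. If $g$ is even, then $p$ is odd and we may take $j=1$. This proves both upper bounds.

For $2m<N(2)$, note that the grid with $m_0$ nodes has condition numbers $\lesssim1$, and that deleting columns cannot increase a condition number.

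\paragraph{Step 6: Theorem~\ref{thm:grid}(iii).} Erd\'elyi~\cite[Theorem~2]{Erdelyi} proved that every real linear combination $F$ of $e^{\lambda_0s},\dots,e^{\lambda_ns}$, with real $\lambda_j$, satisfies
\[
\|F'\|_{L^2(0,1)}\le C\Big(n^2+\sum_j|\lambda_j|\Big)\|F\|_{L^2(0,1)} .
\]
After rescaling $[0,\beta]$ to $[0,1]$, a real combination $F$ of $n$ columns has at most $2n$ exponents, all in $[-\Lambda,\Lambda]$. Consequently
\[
\Big|\frac1{n_s}\sum_{i=0}^{n_s}F(i/n_s)^2-\|F\|_2^2\Big|\le\frac{\|(F^2)'\|_1+\max F^2}{n_s}\lesssim\frac{n(n+\Lambda)}{n_s}\|F\|_2^2 .
\]
Under the stated condition, sampling changes $\kappa$ by at most a factor of two.\qed

\section{Proof: Bounds for the optimal error}\label{app:res}

Let $z=x+iy=\beta(\omega+i\eta)/(2\pi)$. Then $0<y\le x\le b$, or $x=0$ and $0<y\le\frac14$. After the unitary rescaling of Proposition~\ref{prop:cauchy}, $g_\eta(\omega)$ becomes $\pi^{-1}(\beta/2\pi)^{1/2}\im\cC g(z)$. We must therefore show that the optimal error for $\im\cC g(z)$ is $\asymp y^{-1/2}e^{-v_a(z)}$.

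\paragraph{Step 1: rounding the parameter.} We claim that
\begin{equation}\label{eq:round}
\partial_av_a(z)\lesssim1\qquad\text{for }a\ge2 .
\end{equation}
By \eqref{eq:deriv}, it suffices to bound $r\int_0^y|D_a(x+iu)|^{-1}du$. If $x=0$, then $|D_a|\gtrsim ab$, which gives the bound $C(y/a+y/b)$. If $y\le x$, then $|a^2+(x+iu)^2|\ge\max(a,x)^2$. Moreover $|b^2-(x+iu)^2|$ is at least $b^2/2$ for $x\le b/2$, and at least $ub$ for $x\ge b/2$. These two cases give the bounds $C(y/b+y/x)$ and $C\sqrt{y/b}$. This proves \eqref{eq:round}.

\paragraph{Step 2: the upper bound.} If $a<3$, then $v_a\lesssim1$ and the trivial bound suffices. Otherwise choose $a'\in[a-1,a]$ such that $N(a')$ is an even integer, and take $X$ for $a'$. Let $\mathcal A$ evaluate any element of $\mathcal G$ that is consistent with the data. Its difference $g$ from the true spectrum satisfies $\|g\|\le2$ and $\|Pg\|\lesssim\varepsilon$.

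By \eqref{eq:XY}, the boundary values of $X\,\cC g$ on $\II$ have $L^2$ norm $\lesssim1$. Its residues have $\ell^2$ norm $\lesssim\varepsilon e^{\Phi(a')}\le1$. At our points $z$ we have $\sum_\nu|z-i\nu|^{-2}\lesssim1/y$. Lemma~\ref{lem:cauchy} therefore gives $|X(z)\,\cC g(z)|\lesssim y^{-1/2}$. Finally, $|X(z)|\gtrsim e^{v_{a'}(z)}\gtrsim e^{v_a(z)}$ by \eqref{eq:round}.

\paragraph{Step 3: the lower bound.} Let $a'$ be the least number $\ge\max(a,2)$ for which $N(a')$ is an even integer, and take $Y$ for $a'$. Then $v_{a'}(z)\le v_a(z)+C$, by \eqref{eq:round} if $a\ge2$ and because $a'\le3$ otherwise.

Let $\gamma\in L^2(\II)$ be real and even, with norm one. By Lemma~\ref{lem:cauchy} and \eqref{eq:XY}, $Y\cC\gamma=\cC g$ for a real even $g$ with $\|g\|\lesssim1$ and $\|Pg\|\lesssim e^{-\Phi(a')}\le\varepsilon$. We have
\[
\im\cC g(z)=\int_0^b\im\Big(\frac{2zY(z)}{t^2-z^2}\Big)\gamma(t)\,dt .
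\]
We show that the first factor has norm $\gtrsim|Y(z)|y^{-1/2}$ in $L^2(0,b)$. If $x=0$, this holds because $Y(iy)$ is real and $y\lesssim b$. If $y\le x$, restrict to $t\in[x-y/2,x]$ and write $t^2-z^2=2xy(u-i)$. Then $u$ covers a subinterval of $[-\frac12,\frac12]$ of length at least $\frac38$, and $dt\asymp y\,du$. With $\theta=\arg(zY(z))$, the factor equals
\[
\frac{|zY(z)|}{xy}\cdot\frac{u\sin\theta+\cos\theta}{1+u^2},
\]
which gives the bound uniformly in $\theta$.

So $\gamma$ can be chosen with $|\im\cC g(z)|\gtrsim y^{-1/2}e^{-v_a(z)}$. For a small absolute constant $c$, the functions $c\max(g,0)$ and $c\max(-g,0)$ belong to $\mathcal G$, and their data differ by at most $\varepsilon$. They admit a common observation, so any method errs on one of them by at least $\frac c2|\im\cC g(z)|$.\qed

\section{Proof: The exact prefactor}\label{app:strong}

The main step shows that, in the scaling regime, every singular value corresponds to a nearly half-integer charge.

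\begin{lemma}\label{lem:quant}
Let $b\to\infty$ along a sequence, and let $s=2\pi e^{-\Phi(a)}$ be a singular value of $P$, with $a/b\to\alpha\in(0,\infty)$. Then $\dist(N(a),\MM)\to0$.
\end{lemma}

\begin{proof}
Constants may depend on $\alpha$, and we pass to subsequences freely. In particular we assume that $N(a)\to\theta$ modulo $4$.

The operator $P^*P$ commutes with conjugation and reflection. Choose a real singular function $g$ of norm one and definite parity, and put $f=\cC g$. Then $f(-z)=\epsilon f(z)$ with a fixed sign $\epsilon$, and $\sum_\nu|f(i\nu)|^2=s^2$. The equation $P^*Pg=s^2g$ says that
\[
G(z)=\frac\epsilon{s^2}\sum_\nu\frac{f(i\nu)}{z-i\nu}
\]
equals $g$ on $\II$. We have $G(-z)=-\epsilon G(z)$, and both $f$ and $G$ commute with conjugation. For $z=b\zeta\in\mathcal Q$ define
\[
A(\zeta)=\sqrt b\,f(z)e^{H(z)},\qquad B(\zeta)=2\pi\sqrt b\,G(z)e^{-H(z)} .
\]
By scaling, $H(b\zeta)/b$ and $\Phi/b$ converge to the corresponding quantities for the parameters $(a,b)=(\alpha,1)$. Let $D$ be the function $D_a$ for these parameters.

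\paragraph{Step 1: compactness.} Take $X$ and $Y$ for some $a'\in[a-1,a]$ with $N(a')$ an even integer. By Proposition~\ref{prop:pot}(d), $v_a-v_{a'}=O(1)$ on $\mathbb C$. By \eqref{eq:XY}, the boundary values and residues of $fX$ and $GY$ are bounded in $L^2$ and $\ell^2$. Both functions tend to zero on circles of integer radius. Lemma~\ref{lem:cauchy} gives
\begin{equation}\label{eq:apriori}
|fX|,\ |GY|\ \lesssim\ \dist(z,\II)^{-1/2}+\Big(\sum_\nu|z-i\nu|^{-2}\Big)^{1/2}.
\end{equation}
For $GY$, the sum runs only over $|\nu|>\lfloor a'\rfloor$. In all cases it is $\lesssim|x|^{-1}+x^{-2}$.

Let $\delta(\zeta)=\dist(\zeta,\partial\mathcal Q)$. By Proposition~\ref{prop:prod}(d), $|A|+|B|=O(\delta^{-6})$ on each bounded subset of $\mathcal Q$. Hence $A$ and $B$ converge locally uniformly to limits $A_\infty$ and $B_\infty$. Since $d(b\zeta)\to0$, the limits satisfy the better bound
\begin{equation}\label{eq:limit}
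|A_\infty|+|B_\infty|\lesssim\delta^{-1/2}\qquad\text{on all of }\mathcal Q .
\end{equation}

\paragraph{Step 2: boundary conditions.} Analytic functions on a disk that are bounded by a fixed negative power of the distance to a diameter form a normal family. Indeed, a small power of their modulus is subharmonic and bounded in $L^1$. We apply this in small disks centered on the four open sides of $\mathcal Q$. It will show that $A_\infty$ and $B_\infty$ continue analytically across each side.

\emph{The side $(1,\infty)$.} Here $Ae^{i\pi N/2}$ and $Be^{-i\pi N/2}$ are real and continue by reflection. In the limit, $A_\infty^2\in e^{-i\pi\theta}[0,\infty)$ and $A_\infty B_\infty$ is real. Also $iD>0$.

\emph{The side $(0,1)$.} The continuation of $f$ from above is $f+2\pi iG$, and $H$ continues by $H(\bar z)=-\overline{H(z)}$. So the continuation of $A$ satisfies
\[
\overline{A(\bar\zeta)}=A(\zeta)e^{-2H(z)}-iB(\zeta),\qquad\zeta\in\mathcal Q .
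\]
The factor $e^{-2H}$ is bounded and tends to zero. Hence $\overline{A_\infty}=-iB_\infty$ on this side. Also $D>0$.

\emph{The side $i(0,\alpha)$.} Since $H+\pi z$ is real here, the functions
\[
\frac A{1+e^{-2\pi z}}=\frac{\sqrt b\,fe^{H+\pi z}}{2\cosh\pi z},\qquad
B\,(1+e^{-2\pi z})=4\pi\sqrt b\,G\cosh(\pi z)\,e^{-H-\pi z}
\]
continue by reflection. On the side, their squares lie in $\epsilon[0,\infty)$ and $-\epsilon[0,\infty)$ respectively. The second function has no poles. The first has $O(b)$ poles in the disk, with residues in $z$ of modulus at most $\sqrt b\,e^{v(i\nu)-\Phi}$. These are exponentially small in $b$ by Proposition~\ref{prop:pot}(c). Subtracting the principal parts preserves the symmetry, the power bound and the limit. Hence $A_\infty^2\in\epsilon[0,\infty)$ and $A_\infty B_\infty$ is imaginary. Also $D>0$.

\emph{The side $i(\alpha,\infty)$.} Here $H$ continues by $H(-\bar z)=2\Phi-\overline{H(z)}$. Because $s=2\pi e^{-\Phi}$, the poles cancel in
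\[
B^\sharp(\zeta)=\sqrt b\,\Big(2\pi G(z)+\frac{\epsilon e^{2\Phi}f(z)}{1+e^{2\pi z}}\Big)e^{-H(z)} .
\]
For $\zeta\in\mathcal Q$, the symmetries of $f$ and $G$ give
\[
B^\sharp(\zeta)=B+\frac{\epsilon Ae^{2(\Phi-H-\pi z)}}{1+e^{-2\pi z}},\qquad
\overline{B^\sharp(-\bar\zeta)}=\frac A{1+e^{-2\pi z}}-\epsilon Be^{2(H-\Phi)} .
\]
On this side $v_x=-\pi\rho^*\in(-\pi,0)$. In a small half-disk we thus have $cx\le\Phi-v\le(\pi-c)x$, with $c>0$ depending on the disk. The two exponentials containing $\Phi$ are therefore bounded and tend to zero. Hence $B_\infty=\overline{A_\infty}$ on this side. Also $-iD>0$.

\paragraph{Step 3: the limit is not zero.} Let $\Gamma$ be the boundary of the rectangle $|x|\le2b$, $|y|\le R$, where $R=\lfloor a'/8\rfloor$. The jump of $f$ and the poles of $G$ give
\[
\frac1{2\pi i}\oint_\Gamma fG\,dz=-1+\frac\epsilon{s^2}\sum_{|\nu|<R}f(i\nu)^2 .
\]
On the circles $|z-i\nu|=\frac14$ with $|\nu|<R$, \eqref{eq:apriori} and Proposition~\ref{prop:prod}(c) give $|G|\lesssim e^v\le e^{\Phi-cb}$. The residue of $G$ obeys the same bound, so $|f(i\nu)|/s\lesssim e^{-cb}$. The right-hand side therefore tends to $-1$.

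On $\Gamma\cap\mathcal Q$ we have $fG\,dz=AB\,d\zeta/(2\pi)$, and the rest of $\Gamma$ consists of mirror images. By Step~2, $AB-A_\infty B_\infty\to0$ uniformly on this arc. This includes its end on the imaginary axis, since the subtracted principal parts are exponentially small at integer height. Hence $A_\infty B_\infty\not\equiv0$.

\paragraph{Step 4: solving the limit problem.} The map $u=\int_0^\zeta d\zeta'/D(\zeta')$ sends $\mathcal Q$ conformally onto a rectangle, and the four sides above onto its sides. By Koebe's theorem, the distance from $u$ to the boundary is $\asymp\delta/|D|$. By \eqref{eq:limit}, the functions $A_\infty^2D$, $B_\infty^2D$ and
\[
\Theta=-iA_\infty B_\infty D
\]
are bounded by a constant divided by this distance.

By Step~2, $\Theta$ is real on all four sides. Reflection extends it to a doubly periodic function of $u$, analytic except at the images $u_0$ of the corners, and even about each $u_0$. Averaging $|\Theta|^{1/2}$ over disks of radius $|u-u_0|/2$ gives $\Theta=O(|u-u_0|^{-1})$. An even function has no simple pole, so $\Theta$ is entire and hence constant. By Step~3 it is nonzero. In particular, $A_\infty$ and $B_\infty$ have no zeros in $\mathcal Q$ or on its open sides.

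Now consider the harmonic function
\[
\psi=\log\big|A_\infty^2D/\Theta\big|=-\log\big|B_\infty^2D/\Theta\big| .
\]
It vanishes on the opposite sides $(0,1)$ and $i(\alpha,\infty)$, where $|A_\infty|=|B_\infty|$. On the other two sides $A_\infty^2D$ has constant argument, so the normal derivative of $\psi$ vanishes. Odd and even reflections extend $\psi$ to a doubly periodic function. Its two expressions bound $|\psi|$ by a constant plus the logarithm of the inverse distance to the sides. Averaging gives $\psi=O(\log(1/|u-u_0|))$ near a corner, so $\psi$ is a multiple of $\log|u-u_0|$ plus a harmonic function. The multiple is zero, because $\psi$ vanishes on a side through $u_0$. Thus $\psi$ is harmonic and bounded in the plane, and so $\psi=0$.

It follows that $A_\infty^2D$ is a nonzero constant. On $(1,\infty)$ it is a positive multiple of $-ie^{-i\pi\theta}$, and on $i(0,\alpha)$ it is real. Hence $\theta\in\MM$.
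\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sv}(ii)]
Fix $0<c_1<c_2$, and let $n/b\in[c_1,c_2]$. For large $n$ define $N_n(b)$ by
\[
s_n(P)=2\pi e^{-\Psi(N_n(b))} .
\]
Part (i) gives $|\Psi(N_n(b))-\Psi(n+\frac12)|\le C$. By \eqref{eq:step}, $\Psi'(N)$ is a positive increasing function of $N/b$ alone, and it tends to infinity. Hence $N_n(b)-n$ is bounded in terms of $c_1$. After enlarging $c_2$, we may also assume that $|N_n(b)-n-\frac12|<\frac14$ at $b=n/c_2$.

By Lemma~\ref{lem:quant}, $\dist(N_n(b),\MM)\to0$ uniformly for $b\in[n/c_2,n/c_1]$. The function $N_n$ is continuous, since after rescaling to $[-1,1]$ the operator $P$ depends continuously on $b$ in norm. For large $n$ the nearest half-integer is therefore constant on this interval, and it equals $n+\frac12$. So $N_n(b)=n+\frac12+o(1)$ uniformly. As $\Psi'$ is bounded in this range and $\sigma_n=s_n(P)/\sqrt{2\pi}$, the claim follows.
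\end{proof}

\section{Auxiliary results}\label{app:aux}

\begin{lemma}\label{lem:cauchy}
Let $h$ be analytic on $\mathbb C\setminus\II$ apart from simple poles in $i\MM$, with residues $(r_\nu)\in\ell^2$. Suppose that $h\to0$ uniformly on circles about $0$ of integer radius. Suppose also that, near $\II$, $h$ is bounded or is the product of a bounded analytic function and $\cC\gamma$ with $\gamma\in L^2(\II)$. Then, with $h_\pm$ the boundary values on $\II$,
\[
h(z)=\cC\Big(\frac{h_+-h_-}{2\pi i}\Big)(z)+\sum_\nu\frac{r_\nu}{z-i\nu},
\]
and consequently
\[
|h(z)|\lesssim\frac{\|h_+-h_-\|_{L^2}}{\dist(z,\II)^{1/2}}+\|r\|_{\ell^2}\Big(\sum_{r_\nu\neq0}|z-i\nu|^{-2}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Apply Cauchy's formula between a large circle and a rectangle at distance $\delta$ from $\II$. On the short sides of the rectangle $h=O(\delta^{-1/2})$, so they contribute nothing as $\delta\to0$. On the long sides use dominated convergence, since the maximal function of $\cC\gamma$ is in $L^2$. The estimate follows by Cauchy--Schwarz.
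\end{proof}

\begin{lemma}\label{lem:atom}
Let $\nn$ be a measure with positive density on a half-line $J\subset\mathbb R$. Let $J$ be divided into consecutive cells $I_l$ of mass one, with barycenters $\lambda_l$. Assume, for some $c_0\ge1$:
\begin{enumerate}
\item[(A1)] $\nn(I')\le c_0\nn(I)$ whenever $I,I'\subset J$ are intervals of equal length at most $1$ whose closures meet;
\item[(A2)] bounded cells have length at most $c_0$, and an unbounded cell has absolute first moment at most $c_0$ about its finite endpoint.
\end{enumerate}
For $\zeta=e^{\lambda_*+i\vartheta}$, let $d$ be the largest value of $\min(1,|I_l|)$ among the cells within distance $1$ of $\lambda_*$. Then
\[
-C-4\log\Big(1+\frac d{|\sin\vartheta|}\Big)\le\sum_l\Big[\log|\zeta^2-e^{2\lambda_l}|-\int_{I_l}\log|\zeta^2-e^{2\lambda}|\,d\nn(\lambda)\Big]\le C,
\]
where $C$ depends only on $c_0$. If there is no such cell, the logarithm on the left is omitted.
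\end{lemma}

\begin{proof}
Constants depend on $c_0$. Iterating (A1) gives the usual bounds for a doubling measure: for some $\gamma>0$ and all intervals $I\subset I'\subset J$ with $|I'|\le2c_0+1$,
\begin{equation}\label{eq:doubling}
\big(|I|/|I'|\big)^{1/\gamma}\lesssim\nn(I)/\nn(I')\lesssim\big(|I|/|I'|\big)^{\gamma}.
\end{equation}
Let $e_l$ be the $l$th summand, $\delta_l=\dist(\lambda_*,I_l)$, $d_l=\min(1,|I_l|)$ and $\tau=|\sin\vartheta|$. Fix a cell nearest to $\lambda_*$. We call this cell, its neighbors and the unbounded cell \emph{exceptional}. There are at most four of them.

For an exceptional cell write $\log|\zeta^2-e^{2\lambda}|=2\max(\lambda,\lambda_*)+\ell(\lambda)$. Then
\[
\ell(\lambda)=\log\min(1,|\lambda-\lambda_*|+\tau)+O(1).
\]
The term $2\max(\lambda,\lambda_*)$ contributes $O(1)$ to $e_l$ by (A2). Put $q_l=\min(1,\delta_l+d_l+\tau)$, so that $\ell\le\log q_l+C$ on $I_l$. By \eqref{eq:doubling}, the points of $I_l$ within distance $ud_l$ of its point nearest to $\lambda_*$ have mass $\lesssim u^\gamma$, for $0<u<1$. Hence $\int_{I_l}\ell\,d\nn=\log q_l+O(1)$. Also $\ell(\lambda_l)\ge\log\min(1,\delta_l+\tau)-C$. It follows that
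\[
-C-\log(1+d_l/\tau)\le e_l\le C,
\]
and that $e_l=O(1)$ if $\delta_l\ge1$.

For any other cell, the second derivative of $\log|\zeta^2-e^{2\lambda}|$ in $\lambda$ has modulus at most $\sinh^{-2}(\lambda-\lambda_*)$. Expanding about the barycenter gives $|e_l|\le|I_l|^2/\sinh^2\delta_l$. By (A2), the cells with $\delta_l\ge1$ contribute $O(1)$ in total.

It remains to treat the non-exceptional cells with $\delta_l<1$. Number the cells on one side of the nearest cell by $j=1,2,\dots$, with lengths $p_j$, and let $L_j=p_1+\dots+p_j$. For the cells in question, $j\ge2$ and $L_j\le1+c_0$. In this range \eqref{eq:doubling} gives $p_j/L_j\lesssim j^{-\gamma}$, and $L_{j'}\lesssim L_j$ for $j'\le2j$. The distance of cell $j$ from $\lambda_*$ is at least $L_{j-1}\gtrsim L_j$. So the cells with $2^i\le j<2^{i+1}$ contribute
\[
\lesssim\sum_j(p_j/L_j)^2\lesssim2^{-i\gamma}\sum_jp_j/L_{2^i}\lesssim2^{-i\gamma}.
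\]
Summing over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prod}]
Let $a_0=\lfloor a\rfloor$. We apply Lemma~\ref{lem:atom} in the variable $\lambda=\log t$ to the three measures
\[
\rho(t)\,dt\ \text{ on }(0,b],\qquad \rho^*(t)\,dt\ \text{ on }[a_0,\infty),\qquad (1-\rho^*(t))\,dt\ \text{ on }[a,\infty).
\]
Their masses are $m$, $m-a_0$ and $\infty$. By Proposition~\ref{prop:pot}(b), each density with respect to $\lambda$ is comparable to $e^{\phi(\lambda)}\min(1,\dist(\lambda,\partial J))^{q}$. Here $\phi$ has an absolute Lipschitz constant, and $q=-\frac12$, $0$ and $\frac12$ respectively. This gives (A1). We check (A2), writing $\varrho(t)$ for the density with respect to $\lambda$.

For the first measure, $\varrho(t)=t\rho(t)$ is increasing by \eqref{eq:super}. By Proposition~\ref{prop:pot}(b),
\begin{equation}\label{eq:tail}
\varrho(t)\lesssim(t/t')^{1/2}\varrho(t')\qquad\text{for }t\le t'\le\min(a,b).
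\end{equation}
Formula \eqref{eq:super} also gives $\rho(t)\ge(2/\pi)\arsinh(a/t)$. If $a<b$, then $\int_0^a\rho\ge a>1$, so $\xi_1\le a$ in all cases. By \eqref{eq:tail}, $1=\int_0^{\xi_1}\varrho\,dt/t\lesssim\varrho(\xi_1)$. Hence all later cells have length $\lesssim1$. Monotonicity gives $\varrho(\xi_1/e)\le1$, and then \eqref{eq:tail} bounds the first moment of the first cell. This proves (A2), and with it $\xi_l\lesssim x_l$.

For the second measure, $\varrho(t)\asymp a(a+b)/(t+b)$. Let the last cell start at $t=t_*$. Since $\varrho\gtrsim1$ for $t\le a+b$, we have $t_*\gtrsim a+b$. The last cell has mass one, so $\varrho(t)\asymp t_*/t$ on it, and $\varrho\gtrsim1$ before it. This gives (A2). For the third measure, $\varrho(t)\asymp t\sqrt{1-a/t}$ with $a\ge2$, so all cells have length $\lesssim1$.

Let $y_l$ and $y_l'$ be the exponentials of the barycenters for the second and third measures. Define
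\[
Q(z)=\prod_{\nu\in\MM,\ 0<\nu<a_0}\Big(1+\frac{z^2}{\nu^2}\Big)\prod_{l=1}^{m-a_0}\Big(1+\frac{z^2}{y_l^2}\Big),\qquad
M(z)=\prod_{l\ge1}\Big(1+\frac{z^2}{y_l'^2}\Big).
\]
The last product converges, since $\sum_l y_l'^{-2}\lesssim\int_a^\infty t^{-2}dt$. The potential of the third measure is $\pi|x|-V$, because $\int_0^\infty\log|1+z^2/t^2|\,dt=\pi|x|$.

For the first factor of $Q$, use the midpoint rule on unit intervals. Its error for $\log|z-it|$ on an interval at distance $\delta\ge1$ from $z$ is $O(\delta^{-2})$. Hence
\[
\sum_{|\nu|<a_0}\log|z-i\nu|-\int_{-a_0}^{a_0}\log|z-it|\,dt=\log\min\Big(1,\min_{|\nu|<a_0}|z-i\nu|\Big)+O(1),
\]
and we subtract the same relation at $z=0$.

Now apply Lemma~\ref{lem:atom} with $\zeta=z$ for $\Pi$, and with $\zeta=iz$ for $Q$ and $M$. The normalizing terms $2\log t$ are linear in $\lambda$ and cancel on each cell. We have $|\sin\vartheta|=|y|/|z|$ in the first case and $|x|/|z|$ in the others. This proves (a), (b), the first part of (c), and the inequality in (d), with $d(z)$ the larger of the values of $d$ for $Q$ and $M$.

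If $|z|\le a/6$, then $a_0/|z|\ge4>e$. No cell of the second or third measure then lies within distance $1$ of $\log|z|$, which gives the rest of (c). Finally, let $b\to\infty$ with $a/b$ convergent. On bounded ranges of $\lambda-\log b$, these two densities are at least a fixed multiple of $b\min(1,\dist(\lambda,\partial J))^{1/2}$. The cell lengths there tend to zero, so $d(b\zeta)\to0$.
\end{proof}

\end{document}
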